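# Extrapolation under Staggered Adoption: Minimax Exponents under Hölder Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor-model methods for staggered adoption impute untreated outcomes from other units and earlier periods. Their guarantees usually require every factor to be comparably represented among treated and control units, and before and after adoption. We replace this overlap requirement, together with the rank and signal-strength conditions, by Hölder-type inequalities. These assign an exponent $\alpha_g\in[0,1)$ to each adoption cohort and an exponent $\beta_s\in[0,1)$ to each stage of time. For a fixed number of cohorts, known exponents, Gaussian noise and proportional dimensions, we determine the minimax rate for bilinear forms of every unobserved block, up to a logarithmic factor. In a panel of side $n$ the rate is $n^{-\kappa/2}$, where $\kappa$ is an explicit minimum over lattice paths through the unobserved region. Uniformly consistent estimation is possible exactly when $\alpha_g+\beta_s<1$ on every block of these paths. A sequential ridge procedure attains the rate, and gives simultaneous confidence intervals under heteroskedastic sub-Gaussian noise. The customary reduction to four-block problems can lose a power of $n$. The upper bound also covers analytic nonlinear factor models in which treated units and post-treatment periods lie outside the supports of their untreated counterparts.

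## 1 Introduction

A panel records outcomes for $N$ units over $T$ periods. Under staggered adoption, units take up a policy at different dates and keep it, so untreated outcomes are seen only on a staircase-shaped part of the $N\times T$ array. Evaluating the policy requires filling in the rest.

Xia, Yan and Wainwright [XYW24] give confidence intervals for this problem and apply them to Medicaid expansion. Building on [BN21, YW24], they cut the staircase into four-block problems and solve each by a spectral method. Their theory assumes that the mean matrix has exactly low rank, that its singular values are large, and that its singular vectors remain well conditioned on the control units and the pre-treatment periods. They ask how robust inference is to departures from this factor structure.

The conditioning assumption is a form of overlap, and self-selection puts it in doubt. Suppose that outcomes depend nonlinearly on a latent trait, and that adopters have more extreme traits than any control. The leading factors may then be well represented among the controls, while higher-order factors concentrate more and more on the adopters. The same happens in time when the economy enters a state not seen before adoption. Imputation must then extrapolate in two directions at once.

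This paper determines how accurately that can be done when the loss of overlap is described by Hölder exponents. We make three contributions.

- **The minimax exponent.** For every staggered design with a fixed number of cohorts, we find the exact exponent of the minimax rate, assuming Gaussian noise and proportional dimensions (Theorem 1). The same exponent governs sensitivity to misspecification. The lower bound uses matrices of rank $O(\log n)$, so assuming such a rank does not improve the exponent.
- **An optimal procedure.** Given the exponents, ridge imputation attains the rate if imputed blocks are reused as data and the penalty grows with their errors. With equal positive exponents, every procedure confined to the four-block data of [XYW24] has a strictly worse exponent after the first treated stage (Corollary 1).
- **Nonlinear models without common support.** We verify the Hölder conditions for analytic models with unknown scalar latent variables (Proposition 1).

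Section 2 reviews earlier work and defines the model. Section 3 gives the procedure and the main theorem, Section 4 develops two consequences, and Section 5 discusses limitations. The appendices contain non-asymptotic statements and their proofs.

## 2 Background and problem formulation

### 2.1 Overlap and extrapolation in earlier work

Matrix completion entered causal panel analysis through [Ath+21]. Yan and Wainwright [YW24] prove that the four-block reduction is efficient for single entries under low-rank, signal-strength and conditioning assumptions. Bordino, Berrett and Klopp [BBK26] obtain minimax bounds for bilinear forms under assumptions of the same kind.

Exact low rank is relaxed in [CCZ16, Ark+21, Hir21, SGZ23]. The closest of these to our setting is the work of Simchowitz, Gupta and Zhang [SGZ23]. They complete a four-block matrix with infinitely many factors under covariance domination, which corresponds to zero exponents below. Weak factors and bias-aware intervals are studied in [Zhu19, AWZ22, Ale26]. The nonlinear factor methods of [Fen23, DHZ25] rely on controls with similar latent traits. Extrapolation in an *observed* covariate is treated in [DT19, EBO26].

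Several of our ingredients are known.

- The basic step is ridge-regularized synthetic control (e.g., [BFR21, Hir21]).
- Our assumptions resemble the interpolation inequalities and source conditions of inverse problems [EHN96, Ben+23].
- The threshold $\alpha+\beta<1$ has an analogue in the cross theorem for separately analytic functions [JP11].
- Triangular partial matrices are completed block by block in the noiseless theory [Woe89].
- One step of our lower bound uses information percolation [PW20, AB20].

To our knowledge, the path formula, the penalty schedule and the matching construction are new.

### 2.2 Panel data with staggered adoption

Divide the units into nonempty cohorts $g=0,\dots,K$ of sizes $N_g$, and the periods into nonempty stages $s=0,\dots,K$ of lengths $T_s$. Cohort $0$ never adopts, and cohort $g\ge1$ adopts at the start of stage $K+1-g$. The untreated outcomes in block $(g,s)$ are therefore hidden when $g+s>K$.

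More generally, we allow any hidden set $\mathcal H\subseteq\{1,\dots,K\}^2$ that is closed under increasing $g$ or $s$. Outside $\mathcal H$ we observe
$$Y_{i,t}=M^\star_{i,t}+E_{i,t},$$
where $E$ is noise. As in [XYW24], the effect in a treated cell is the realized outcome minus $M^\star_{i,t}$, so the task is inference on $M^\star$.

Put $A=M^\star/\sqrt{NT}$, and let $\|\cdot\|$ be the Euclidean or spectral norm. Subscripts of $A$ select cohorts and stages; for example, $A_{<g,\cdot}$ contains the rows of cohorts $0,\dots,g-1$. For a hidden block and unit vectors $c_1,c_2$, the target is
$$\theta(A)=c_1^\top A_{g,s}\,c_2. \tag{1}$$
With constant vectors, this is $\sqrt{N_gT_s/(NT)}$ times the average counterfactual mean of cohort $g$ in stage $s$.

**Hölder overlap.** Fix exponents $\alpha_g,\beta_s\in[0,1)$, a constant $L>0$ and a slack $\delta\in[0,1]$. Let $\mathcal M(\delta)$ be the set of matrices with $\|A\|\le1$ such that, for all $g,s\ge1$ and all vectors $z,w$,
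$$\|A_{g,\cdot}\,z\|\le L\big(\|A_{<g,\cdot}\,z\|+\delta\|z\|\big)^{1-\alpha_g}\|z\|^{\alpha_g}, \tag{2a}$$
$$\|A_{\cdot,s}^\top w\|\le L\big(\|A_{\cdot,<s}^\top w\|+\delta\|w\|\big)^{1-\beta_s}\|w\|^{\beta_s}. \tag{2b}$$
No rank, incoherence or singular value condition is imposed. Ignoring the slack, (2a) says that a time contrast of size $\eta$ among later adopters has size at most $L\eta^{1-\alpha_g}$ in cohort $g$.

These conditions relate to familiar ones as follows.

- *Full overlap.* Suppose that $A=U\Sigma V^\top$ is a compact SVD whose never-treated rows satisfy $U_0^\top U_0\succeq L^{-2}I$. Then (2a) holds with $\alpha_g=\delta=0$. This is the lower conditioning bound of [XYW24].
- *Synthetic controls with large weights.* Suppose that, for each $\eta>\delta$, every unit-norm combination of the rows of cohort $g$ is matched within $L\eta^{1-\alpha_g}$ by donor weights of norm at most $L\eta^{-\alpha_g}$. Letting $\eta\downarrow\|A_{<g,\cdot}z\|+\delta$ for unit $z$ gives (2a) with constant $2L$.
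- *Misspecification.* Adding any matrix of norm at most $\delta'\le1$ preserves (2), with $(L,\delta)$ replaced by $(L+1,\delta+\delta')$.

## 3 Inferential routines under Hölder overlap

### 3.1 A key subroutine: Four-block ridge imputation

Consider a matrix $\begin{bmatrix}A_a&A_b\\A_c&A_d\end{bmatrix}$. Given estimates of its first three blocks and a level $\eta>0$, set
$$\widehat A_d=\widehat A_c\,\widehat A_a^\top\big(\widehat A_a\widehat A_a^\top+\eta^2I\big)^{-1}\widehat A_b. \tag{3}$$
Suppose that the three inputs have errors at most $\eta-\delta$, $\eta^{1-\beta}$ and $\eta^{1-\alpha}$, respectively, where $\eta\le1$. Lemma 1 in Appendix A then bounds the output error by $C_L\eta^{1-\alpha-\beta}$, with $C_L=4L^2+6L+1$. The bound is deterministic, so the inputs may themselves be imputations.

### 3.2 Confidence intervals for general staggered designs

The full routine carries an error radius $\rho_{g,s}$ for every block.

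> **Algorithm** `StaggeredRidge`
>
> **Input:** the observed blocks, the parameters in (2), and a noise level $\epsilon>0$.
>
> 1. For each observed block, set $\widehat A_{g,s}=Y_{g,s}/\sqrt{NT}$ and $\rho_{g,s}=\epsilon$.
> 2. Visit the hidden blocks in lexicographic order. At $(g,s)$, compute
> $$\eta=\max\Big\{\delta+\sum_{g'<g,\,s'<s}\rho_{g',s'},\ \ \Big(\sum_{g'<g}\rho_{g',s}\Big)^{\frac1{1-\beta_s}},\ \ \Big(\sum_{s'<s}\rho_{g,s'}\Big)^{\frac1{1-\alpha_g}}\Big\}$$
> and set $\rho_{g,s}=\min\{1,\,C_L\eta^{(1-\alpha_g-\beta_s)_+}\}$. If $\rho_{g,s}=1$, set $\widehat A_{g,s}=0$. Otherwise obtain $\widehat A_{g,s}$ from (3) with
> $$(\widehat A_a,\widehat A_b,\widehat A_c)=(\widehat A_{<g,<s},\,\widehat A_{<g,s},\,\widehat A_{g,<s}).$$
>
> **Output:** the intervals $[\,c_1^\top\widehat A_{g,s}c_2\pm\rho_{g,s}\,]$.

### 3.3 Coverage and minimax guarantees

A *path* is a sequence of hidden blocks in which each step increases either $g$ or $s$ by one. A single hidden block counts as a path. Define
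$$\kappa(\pi)=\prod_{g\in\pi}(1-\alpha_g)\ \prod_{s\in\pi}(1-\beta_s)\prod_{(g,s)\in\pi}\Big(1-\frac{\alpha_g\beta_s}{(1-\alpha_g)(1-\beta_s)}\Big)_+,$$
where the first two products run over the distinct cohorts and stages met by $\pi$. The exponent of a hidden block is
$$\kappa_{g,s}=\min\{\kappa(\pi):\ \pi\text{ ends at }(g,s)\}. \tag{4}$$

Equivalently, $\kappa(\pi)$ has one factor for each block $(g,s)$ on the path. The factor is
$$(1-\alpha_g-\beta_s)_+,\qquad \frac{(1-\alpha_g-\beta_s)_+}{1-\beta_s},\qquad\text{or}\qquad\frac{(1-\alpha_g-\beta_s)_+}{1-\alpha_g}, \tag{5}$$
according as the block is first, is entered by increasing $g$, or is entered by increasing $s$.

Let $\mathfrak R$ be the minimax error for the target (1). This is the infimum of all $r$ for which some estimator has $\mathbb P(|\widehat\theta-\theta(A)|>r)\le1/5$ throughout $\mathcal M(\delta)$.

**Theorem 1** (see Appendices A and B for non-asymptotic versions). *Fix $K$, $\mathcal H$, the exponents, $L$, $\sigma\in(0,1]$ and $\nu>0$. Let $n=N+T$. Suppose that $\min\{N_0,T_0\}\ge\nu n$ and that the noise is i.i.d. $\mathcal N(0,\sigma^2)$. For all large $n$, all $\delta\in[0,1]$, every hidden block $(g,s)$ and all unit vectors $c_1,c_2$,*
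$$c\Big\{\delta^{\kappa_{g,s}}+\frac{n^{-\kappa_{g,s}/2}}{(\log n)^{3/2}}\Big\}\ \le\ \mathfrak R\ \le\ C\big(\delta+n^{-1/2}\big)^{\kappa_{g,s}}. \tag{6}$$
*Here $0^0=1$, and $c,C>0$ depend only on the fixed quantities. Algorithm `StaggeredRidge` attains the upper bound. In particular, if $\delta\to0$, then $\mathfrak R\to0$ if and only if*
$$\alpha_{g'}+\beta_{s'}<1\quad\text{for every hidden }(g',s')\text{ with }g'\le g,\ s'\le s. \tag{7}$$

The upper bound and the coverage of the intervals also hold for independent heteroskedastic sub-Gaussian noise (Theorem 2).

With a single adoption date, the exponent is $(1-\alpha-\beta)_+$. Extrapolating in one direction always leaves a polynomial rate, but extrapolating in both can make uniform consistency impossible. This happens even at $\delta=0$, where the noiseless observed blocks determine the hidden one through $A_d=A_cA_a^{+}A_b$.

**Some proof intuition.** The upper bound iterates Lemma 1, and (4) solves the resulting recursion. The harder task is to show that a single pair of matrices incurs all the losses along a path. Start from
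$$\begin{bmatrix}\pm\zeta&\zeta^{1-\beta}\\ \zeta^{1-\alpha}&\pm\zeta^{1-\alpha-\beta}\end{bmatrix}.$$
Changing the sign moves the observed entries by $2\zeta$ and the hidden entry by $2\zeta^{1-\alpha-\beta}$. When $\alpha\beta>0$ and $\zeta$ is small, this matrix violates (2). We repair it by adding $O(\log(1/\zeta))$ factors of geometrically spaced strengths. The repair can be repeated, so the discrepancy is amplified at each step of the path. Finally, we replace the top-left entry by a chain of weak factors whose overall sign cannot be detected in noise.

**Individual treatment effects.** The same estimate controls the mean squared error over cells. Write $\rho=\rho_{g,s}$, and let $\widetilde A$ retain the singular values of $\widehat A_{g,s}$ above $2\rho$. If $\|\widehat A_{g,s}-A_{g,s}\|\le\rho$, then
$$\|\widetilde A-A_{g,s}\|_F^2\le64\sum_j\min\{\sigma_j^2(A_{g,s}),\rho^2\}. \tag{8}$$
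To see this, let $r$ singular values of $A_{g,s}$ exceed $\rho$. By Weyl's inequality, $\widetilde A$ has rank at most $r$. It therefore differs from the rank-$r$ truncation of $A_{g,s}$ by a matrix of rank at most $2r$ and norm at most $4\rho$, which gives (8).

## 4 Two consequences

### 4.1 The cost of the four-block reduction

To estimate block $(g,s)$, the reduction in [YW24, XYW24] uses only observations in cohorts $g'\le K-s$ or stages $s'\le K-g$. Any estimator based on these data is subject to the lower bound in Theorem 1 for the hidden set $\{g'>K-s,\ s'>K-g\}$. Write $\kappa^{\mathrm{4B}}_{g,s}$ for the corresponding exponent.

**Corollary 1.** *Let $\mathcal H=\{g+s>K\}$, $\alpha_g\equiv\alpha$ and $\beta_s\equiv\beta$, with $\alpha+\beta<1$. For a block in its $d$-th treated stage, so that $d=g+s-K$,*
$$\kappa_{g,s}=(1-\alpha-\beta)\Big(\frac{1-\alpha-\beta}{1-\min\{\alpha,\beta\}}\Big)^{d-1},\qquad \kappa^{\mathrm{4B}}_{g,s}=\kappa_{g,s}\Big(\frac{1-\alpha-\beta}{1-\max\{\alpha,\beta\}}\Big)^{d-1}.$$

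*Proof.* All factors in (5) are at most one. A path in the staircase has at most $d-1$ steps, and all of them may take the worse direction. A longest path in the four-block design has $d-1$ steps in each direction. ∎

In the setting of Theorem 1 with $\delta=0$, the reduction thus loses a power of $n$ whenever $\alpha,\beta>0$ and $d\ge2$. It loses nothing in the exponent if either $\alpha$ or $\beta$ is zero. For $\alpha=\beta=0.1$, the exponents are as follows.

| Treated stage $d$ | 1 | 2 | 3 | 5 | 8 |
|---|---|---|---|---|---|
| All observed data | 0.80 | 0.71 | 0.63 | 0.50 | 0.35 |
| Four-block data only | 0.80 | 0.63 | 0.50 | 0.31 | 0.15 |

### 4.2 Nonlinear factor models without common support

Let $M^\star_{i,t}=f(x_i,y_t)\in[-1,1]$, where $f$ and the real numbers $x_i,y_t$ are all unknown. For an interval $I$, let $\mathcal E_R(I)\subset\mathbb C$ be the filled ellipse with foci at the endpoints of $I$ and semi-axes summing to $R|I|/2$.

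**Proposition 1.** *Fix a cohort $g\ge1$ and constants $1\le R_0<R$ and $\nu>0$. Suppose that some interval $I$ has the following properties.*

1. *Each subinterval $J$ with $|J|/|I|\ge(\log n)^{-3}$ contains the traits of at least $\nu N|J|/|I|$ units from cohorts $0,\dots,g-1$.*
2. *The traits of cohort $g$ lie in $\mathcal E_{R_0}(I)$.*
3. *For each $t$, the function $f(\cdot,y_t)$ is holomorphic and bounded by one inside $\mathcal E_R(I)$.*

*Then, for any $\alpha_g\in(\log R_0/\log R,\,1)$ and all large $n$, condition (2a) holds for this cohort with $\delta=n^{-1/2}$ and with $L$ independent of $n$. The transposed assumptions give (2b).*

The proof is in Appendix C. The traits of cohort $g$ may all lie at a positive distance from those of every donor, and likewise for the periods. If these assumptions hold for every cohort and stage, $N\asymp T$, and (7) holds, then `StaggeredRidge` converges at the polynomial rate $n^{-\kappa_{g,s}/2}$. It does so without estimating $f$ or any latent variable.

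## 5 Discussion

Under Hölder overlap, the exponent (4) determines both the statistical error and the effect of misspecification: a departure of size $\delta$ is amplified to order $\delta^{\kappa_{g,s}}$. For this class, that answers the robustness question of [XYW24].

The results have several limitations.

- Conditions (2) involve hidden blocks, and the procedure takes their parameters as inputs. They are best treated as sensitivity parameters, in the spirit of [RR23]. We prove no adaptation result.
- The lower bound is for the full class $\mathcal M(\delta)$. We do not claim that it is sharp for fixed rank, or within the analytic subclass of Section 4.2. With a few strong factors and full overlap, the methods of [YW24, BBK26] give faster rates.
- The intervals are designed for aggregated effects. For individual cells we give only the average guarantee (8).
- We leave open the logarithmic gap in (6), very unbalanced panels, and a growing number of cohorts.

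## Appendix A. Coverage guarantees

In Theorems 2 and 3 and their proofs, the constants $c,C>0$ depend only on $K$, $L$ and the exponents. They may change from line to line.

### A.1 Precise statement

**Theorem 2.** *Let $A\in\mathcal M(\delta)$. On the event that $\|E_{g,s}\|\le\epsilon\sqrt{NT}$ for every observed block, `StaggeredRidge` satisfies*
$$\|\widehat A_{g,s}-A_{g,s}\|\le\rho_{g,s}\le C(\epsilon+\delta)^{\kappa_{g,s}}\qquad\text{for all }(g,s)\in\mathcal H.$$
*On this event, its intervals cover simultaneously for all hidden blocks and all unit vectors $c_1,c_2$.*

Suppose that the noise entries are independent and centered, with sub-Gaussian norms at most $\sigma$. By [Ver18, Theorem 4.4.5], the event has probability at least $1-2e^{-(N+T)}$ when
$$\epsilon=C_0\,\sigma\,(N^{-1/2}+T^{-1/2}),$$
where $C_0$ is universal. This gives the upper bound in Theorem 1.

### A.2 Proof of Theorem 2

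**Lemma 1.** *Suppose that, for all $z$ and $w$,*
$$\|[A_c\ A_d]z\|\le L\big(\|[A_a\ A_b]z\|+\delta\|z\|\big)^{1-\alpha}\|z\|^\alpha,\qquad \|A_b^\top w\|\le L\big(\|A_a^\top w\|+\delta\|w\|\big)^{1-\beta}\|w\|^\beta.$$
*Let $\eta\in(0,1]$ satisfy*
$$\|\widehat A_a-A_a\|+\delta\le\eta,\qquad\|\widehat A_b-A_b\|\le\eta^{1-\beta},\qquad\|\widehat A_c-A_c\|\le\eta^{1-\alpha}.$$
*Then the estimate (3) obeys $\|\widehat A_d-A_d\|\le C_L\eta^{1-\alpha-\beta}$.*

The first inequality of Theorem 2 follows by induction over the blocks. If $\rho_{g,s}=1$, use $\|A\|\le1$. Otherwise $\eta<1$. The error on a union of blocks is at most the sum of their radii, so Lemma 1 applies to $A_{\le g,\le s}$.

For the second inequality we may assume that $\epsilon_0:=\epsilon+\delta\le1$. Set $\kappa_{g,s}=1$ on observed blocks. By (5), each hidden block satisfies
$$\kappa_{g,s}=(1-\alpha_g-\beta_s)_+\,h_{g,s},\qquad h_{g,s}=\min\Big\{1,\ \frac{\kappa_{g-1,s}}{1-\beta_s},\ \frac{\kappa_{g,s-1}}{1-\alpha_g}\Big\}.$$
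Since $(1-\alpha-\beta)_+\le(1-\alpha)(1-\beta)$, each hidden block also satisfies
$$\kappa_{g,s}\le(1-\beta_s)\kappa_{g,s-1},\qquad \kappa_{g,s}\le(1-\alpha_g)\kappa_{g-1,s}.$$
Thus $\kappa$ is nonincreasing in both indices.

Moreover, $h_{g,s}\le\kappa_{g-1,s-1}$. This is clear if $(g-1,s-1)$ is observed. Otherwise $(g-1,s)$ is hidden, and we use $\kappa_{g-1,s}\le(1-\beta_s)\kappa_{g-1,s-1}$.

By induction, the three terms defining $\eta$ are at most
$$C\epsilon_0^{\kappa_{g-1,s-1}},\qquad C\epsilon_0^{\kappa_{g-1,s}/(1-\beta_s)},\qquad C\epsilon_0^{\kappa_{g,s-1}/(1-\alpha_g)}.$$
Hence $\eta\le C\epsilon_0^{h_{g,s}}$ and $\rho_{g,s}\le C\epsilon_0^{\kappa_{g,s}}$. ∎

### A.3 Proof of Lemma 1

Fix a unit vector $x$, and put
$$w=(\widehat A_a\widehat A_a^\top+\eta^2I)^{-1}\widehat A_bx,\qquad S^2=w^\top\widehat A_bx=\|\widehat A_a^\top w\|^2+\eta^2\|w\|^2.$$
Then $\|w\|\le S/\eta$ and $\|A_a^\top w\|+\delta\|w\|\le2S$. The second overlap inequality gives
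$$S^2\le\|A_b^\top w\|+\eta^{1-\beta}\|w\|\le(2L+1)S\eta^{-\beta},$$
so $S\le(2L+1)\eta^{-\beta}$.

Let $z=(-\widehat A_a^\top w,\ x)$. Then $\|z\|\le(2L+2)\eta^{-\beta}$ and $[\widehat A_a\ \widehat A_b]z=\eta^2w$. Therefore
$$\|[A_a\ A_b]z\|+\delta\|z\|\le\eta S+\big(\|\widehat A_a-A_a\|+\delta\big)S+\eta^{1-\beta}+\delta\le(4L+4)\eta^{1-\beta}.$$
The first overlap inequality now yields
$$\|[A_c\ A_d]z\|\le L(4L+4)\,\eta^{(1-\alpha)(1-\beta)-\alpha\beta}=L(4L+4)\,\eta^{1-\alpha-\beta}.$$
Finally,
$$(A_d-\widehat A_d)x=[A_c\ A_d]z+(A_c-\widehat A_c)\widehat A_a^\top w,$$
and the last term has norm at most $\eta^{1-\alpha}S\le(2L+1)\eta^{1-\alpha-\beta}$. ∎

## Appendix B. Lower bounds

### B.1 Precise statement

**Theorem 3.** *Fix a hidden block $(g,s)$ and unit vectors $c_1,c_2$. Put $\kappa=\kappa_{g,s}$ and $n_0=\min\{N_0,T_0\}$.*

*(a) Let $\delta\in(0,1]$ and $n_0\ge C\log(2/\delta)$. There are two matrices in $\mathcal M(\delta)$, of rank at most $C\log(2/\delta)$, that agree on all observed blocks and whose targets differ by at least $c\delta^\kappa$.*

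*(b) Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma\in(0,1]$. Put $\ell=\lceil\log_2(NT/\sigma)\rceil$, and suppose that $n_0\ge C\ell$. For every estimator, there is $A\in\mathcal M(0)$ of rank at most $C\ell$ such that, with probability at least $1/4$,*
$$|\widehat\theta-\theta(A)|\ge c\max\Big\{\frac1\ell\Big(\frac{\sigma^2n_0}{\ell NT}\Big)^{\kappa/2},\ \Big(\frac{\sigma^2}{NT}\Big)^{\kappa/2}\Big\}. \tag{9}$$

This implies the lower bound in Theorem 1. The first term of (9) gives the term in $n$. The term $\delta^\kappa$ comes from the second term of (9) when $\delta\le\sigma/\sqrt{NT}$, and from part (a) otherwise. Criterion (7) follows because every hidden $(g',s')$ with $g'\le g$ and $s'\le s$ starts a path to $(g,s)$.

### B.2 Proof of Theorem 3

We first construct small *labelled matrices*, whose rows carry cohort labels and whose columns carry stage labels. Conditions (2) make sense for such matrices. Rows and columns with a positive label are called *main*.

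**Lemma 2.** *For every $\zeta\in(0,1]$, there are identically labelled matrices $G^+$ and $G^-$, with at most $C\log(2/\zeta)$ rows and columns, such that the following hold.*

1. *Both have norm at most $1/2$ and satisfy (2) with $\delta=0$.*
2. *Each positive label is used by at most one row and one column. Every main row meets every main column in a hidden block.*
3. *The entry of $G^\pm$ with labels $(g,s)$ is $\pm\Delta$, where $\Delta\ge c\zeta^\kappa$.*
4. *Outside the hidden blocks, they differ in just one entry $(i_0,t_0)$, called the seed. It has labels $(0,0)$ and value $\pm\zeta'$, where $0<\zeta'\le\zeta/6$.*

The proof is in Section B.3.

To embed a labelled matrix $G$ in the panel, set $A=UGV^\top$. Here $U$ and $V$ have orthonormal columns, each supported in the cohort or stage given by its label. We use $c_1$ and $c_2$ for the labels $g$ and $s$. The embedding preserves the norm and the rank. It preserves (2) because $U^\top$ and $V^\top$ are contractions. The assumptions on $n_0$ leave room for all vectors with label $0$.

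**Part (a).** Take $\zeta=\delta$, and replace the seed by zero in both matrices. The left sides of (2) do not change, and the slack absorbs the change on the right sides. The norms remain at most one. The embedded matrices agree on all observed blocks and have targets $\pm\Delta$.

**Part (b), second term.** Take $\zeta=\sigma/\sqrt{NT}$ and embed $G^\pm$. The two means of the observed data differ by at most $\sigma/3$ in Frobenius norm. By Pinsker's inequality, the total variation distance between the two laws is at most $1/6$. Under one of them, any estimator errs by at least $\Delta$ with probability at least $5/12$.

**Part (b), first term.** Let $m=\lfloor n_0/(2\ell+2)\rfloor$ and $\zeta=\sigma\sqrt{m/(NT)}$.

*Step 1: Replacing the seed by a chain.* For $\xi=\pm1$, set the seed of $G^\xi$ to zero. Add rows $i_1,\dots,i_\ell$ and columns $t_1,\dots,t_\ell$, all with label $0$. Their only nonzero entries are
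$$\zeta'\text{ at }(i_{j-1},t_j),\qquad-\zeta'\text{ at }(i_j,t_j)\quad(1\le j\le\ell),\qquad \xi\zeta'\text{ at }(i_\ell,t_0).$$
The sum of rows $i_0,\dots,i_\ell$ is the original row $i_0$, padded with zeros. Likewise, column $t_0$ plus $\xi$ times the sum of the new columns is the original column $t_0$.

Now multiply all main rows and all main columns by $\lambda=(\ell+1)^{-1/2}$, and call the result $\widetilde G^\xi$. Its norm is at most $1/2+3\zeta'\le1$, and its target entry is $\xi\Delta/(\ell+1)$.

To check (2a), take a vector $z$. Let $\bar z$ be its restriction to the original columns, with the main coordinates multiplied by $\lambda$. For each label $h\ge1$,
$$\widetilde G^\xi_{h,\cdot}z=\lambda G^\xi_{h,\cdot}\bar z,\qquad\|G^\xi_{<h,\cdot}\bar z\|\le\lambda^{-1}\|\widetilde G^\xi_{<h,\cdot}z\|.$$
The inequality applies Cauchy–Schwarz to the sum of rows $i_0,\dots,i_\ell$. Thus (2a) holds with $\delta=0$ and constant $\lambda^{\alpha_h}L\le L$. The argument for (2b) is the same.

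*Step 2: A random embedding.* Assign disjoint sets of $m$ units in cohort $0$ to $i_0,\dots,i_\ell$, and disjoint sets of $m$ periods in stage $0$ to $t_0,\dots,t_\ell$. For $i_0$ and $t_0$, use the constant vectors with entries $m^{-1/2}$. For the other chain indices, use independent uniform signs times $m^{-1/2}$. Embed the remaining label-$0$ indices deterministically on the unused coordinates. Every realization lies in $\mathcal M(0)$.

Let $\xi$ be uniform. Among the observed cells, only those in the $2\ell+1$ squares of size $m\times m$ along the chain depend on $\xi$ or on the signs. The other cells can be ignored.

Regard each chain cell as an edge joining its unit and its period. Merge the units of $i_0$ into one vertex $o$, and the periods of $t_0$ into one vertex $o'$. Let $X_v$ be the sign at vertex $v$, with $X_o=1$ and $X_{o'}=\xi$. After division by $\sigma$ and a known sign change, edge $uv$ carries an observation
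$$\mathcal N(\mu X_uX_v,1),\qquad\text{where}\quad \mu=\frac{\zeta'\sqrt{NT}}{m\sigma}\le\frac1{6\sqrt m}.$$
Multiply all signs by one further independent uniform sign. The observations $Y$ are unchanged, the $X_v$ become i.i.d. uniform, and $I(\xi;Y)=I(X_o;X_{o'}\mid Y)$.

*Step 3: The sign is undetectable.* We use the following case of [PW20, Theorem 2]. Suppose that the vertices carry independent uniform signs. Suppose also that the edge observations are conditionally independent, and that each depends on its two endpoints through a channel with KL contraction coefficient at most $p$. Then
$$I(X_o;X_{o'}\mid Y)\le(\log2)\,\mathbb P(o\leftrightarrow o'),$$
where connectivity refers to retaining each edge independently with probability $p$.

Our channel factors through the product of the two signs. For a binary-input channel with output densities $p_\pm$, the contraction coefficient is [PW20, Appendix A]
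$$\sup_{0<b<1}\,b(1-b)\int\frac{(p_+-p_-)^2}{bp_++(1-b)p_-}.$$
By Cauchy–Schwarz, this is at most $\int(\sqrt{p_+}-\sqrt{p_-})^2=2(1-e^{-\mu^2/2})\le\mu^2$.

A self-avoiding path from $o$ to $o'$ has at least $2\ell+1$ edges. The vertex $o$ has degree $m^2$, and each interior vertex has degree $2m$. Counting the first $2\ell$ edges gives
$$\mathbb P(o\leftrightarrow o')\le m^2\mu^2(2m\mu^2)^{2\ell-1}\le\frac{m2^{-\ell}}{36}\le\frac1{36}.$$
By Pinsker's inequality, the laws of $Y$ given $\xi=1$ and $\xi=-1$ are within total variation $\sqrt{2I(\xi;Y)}<1/2$. Hence any estimator errs by at least $\Delta/(\ell+1)$ with probability at least $1/4$, for some value of $\xi$ and some realization of the signs. Since $m\ge n_0/(8\ell)$, this proves (9). ∎

### B.3 Proof of Lemma 2

If $\kappa>0$, take a minimizing path $\pi$ in (4).

If $\kappa=0$, some hidden block $(g',s')$ with $g'\le g$ and $s'\le s$ has $\alpha_{g'}+\beta_{s'}\ge1$. Lower these two exponents so that they sum to one, and lower all others to zero. Let $\pi$ be any path from $(g',s')$ to $(g,s)$. For matrices of norm at most one and $\delta=0$, lowering the exponents only strengthens (2).

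In either case, we may assume that $\kappa(\pi)=\kappa$ and that $\alpha+\beta\le1$ on every block of $\pi$.

**Step 1: Ladders.** Fix $\alpha,\beta\in[0,1)$ with $\alpha+\beta\le1$, and fix $\eta\in(0,1]$. Put
$$\tau'=\eta^{1-\alpha-\beta},\qquad\eta'=(\tau')^{\frac1{(1-\alpha)(1-\beta)}},\qquad\Gamma=\{2^j\eta:j\ge0\}\cap[\eta,\eta'].$$
Then $\eta\le\eta'\le1$, and $\Gamma=\{\eta\}$ if $\alpha\beta=0$.

A *ladder on column $t$* adds, for each $\gamma\in\Gamma$, a row $r_\gamma$ and a column $k_\gamma$ with label $0$. Their only nonzero entries are $\gamma$ at $(r_\gamma,k_\gamma)$ and $\gamma^{1-\beta}$ at $(r_\gamma,t)$. A *ladder on a row* is the transposed construction, with $\alpha$ in place of $\beta$.

Suppose that $\|z\|\le1$ and $|\gamma z_{k_\gamma}+\gamma^{1-\beta}z_t|\le u$ for all $\gamma\in\Gamma$. We claim that
$$\eta^{-\beta}|z_t|\le1+u/\eta, \tag{10a}$$
$$\tau'|z_t|\le4u^{1-\alpha}\quad\text{if }u\ge\eta. \tag{10b}$$
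Indeed, each $\gamma$ gives $|z_t|\le\gamma^\beta(1+u/\gamma)$, and $\gamma=\eta$ yields (10a). For $u\ge\eta$, the largest $\gamma\le\min\{u,\eta'\}$ gives
$$|z_t|\le4u\,\min\{u,\eta'\}^{\beta-1}.$$
If $u\le\eta'$, then $\tau'|z_t|\le4\eta^{1-\alpha-\beta}u^\beta\le4u^{1-\alpha}$. If $u>\eta'$, then $|z_t|\le|z_t|^{1-\alpha}\le4u^{1-\alpha}/\tau'$. This proves (10b).

Next suppose that $\|w\|\le1$ and $\gamma|w_{r_\gamma}|\le v$ for all $\gamma\in\Gamma$. Then
$$\sum_{\gamma\in\Gamma}\gamma^{1-\beta}|w_{r_\gamma}|\le\sum_{\gamma\in\Gamma}\min\{\gamma^{1-\beta},v\gamma^{-\beta}\}\le Cv^{1-\beta}. \tag{10c}$$
For $\beta>0$ the sum splits into two geometric series, and for $\beta=0$ it has one term.

All three bounds hold for row ladders with $\alpha$ and $\beta$ interchanged.

**Step 2: Amplifying a corner.** Set $\alpha_0=0$. Say that a labelled matrix $G$ has a *corner* of value $\tau\in(0,1]$ at $(i,t)$ if the following hold.

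- Row $i$ is the only row with the largest row label $\bar g$. Column $t$ is the only column with the largest column label $\bar s$. Their common entry is $\tau$.
- $\|G\|\le C$, and $G$ satisfies (2) with $\delta=0$ and constant $C$.
- The rest of row $i$ has norm at most $C\tau^{1/(1-\beta_{\bar s})}$. The rest of column $t$ has norm at most $C\tau^{1/(1-\alpha_{\bar g})}$.

Assume that $\bar s\ge1$. Take a label $g'>\bar g$ such that $\alpha=\alpha_{g'}$ and $\beta=\beta_{\bar s}$ satisfy $\alpha+\beta\le1$. Put $\eta=\tau^{1/(1-\beta)}$, and form $G'$ as follows.

1. Append a row $i'$ with label $g'$, equal to $\eta^{-\alpha}$ times row $i$.
2. Add a ladder on column $t$ and a ladder on row $i'$.

We claim that $G'$ has a corner at $(i',t)$, with a larger constant $C$, of value
$$\eta^{-\alpha}\tau=\tau'=\tau^{(1-\alpha-\beta)/(1-\beta)}. \tag{11}$$

*Norm bounds.* The rest of row $i'$ has norm at most
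$$C\eta^{1-\alpha}+C(\eta')^{1-\alpha}\le C(\tau')^{1/(1-\beta)}.$$
Since $\tau=\eta^{1-\beta}\le(\eta')^{1-\beta}$, the rest of column $t$ has norm at most
$$C\tau+C(\eta')^{1-\beta}\le C(\tau')^{1/(1-\alpha)}.$$
The other new entries form two diagonal blocks of norm at most one. Hence $\|G'\|\le C$.

*Row conditions.* Old rows vanish on new columns, so (2a) persists for the old labels.

For the label $g'$, take a unit vector $z$. Let $\bar z$ be its restriction to the old columns, and put $u=\|G'_{<g',\cdot}z\|$. Write $x$ for row $i$ of $G$. The product of row $i'$ with $z$ is $\eta^{-\alpha}\langle x,\bar z\rangle$ plus a ladder term. By the transpose of (10c), the ladder term is at most $Cu^{1-\alpha}$.

If $u\le\eta$, then $|\langle x,\bar z\rangle|\le u$ gives $\eta^{-\alpha}|\langle x,\bar z\rangle|\le u^{1-\alpha}$. If $u>\eta$, then the bound on the rest of row $i$ and (10b) give
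$$\eta^{-\alpha}|\langle x,\bar z\rangle|\le C\eta^{1-\alpha}+\tau'|z_t|\le Cu^{1-\alpha}.$$
This proves (2a).

*Column conditions.* Fix a label $1\le h\le\bar s$ and a unit vector $w$. Put $v=\|(G'_{\cdot,<h})^\top w\|$, so that $v\le C$. Let $\bar w$ be the restriction of $w$ to the old rows, and put
$$\widetilde w=\bar w+\eta^{-\alpha}w_{i'}e_i.$$
On the old columns, $(G')^\top w$ equals $G^\top\widetilde w$, apart from a ladder term in column $t$. That term matters only when $h=\bar s$, and (10c) bounds it by $Cv^{1-\beta}$. In particular, $\|G_{\cdot,<h}^\top\widetilde w\|\le v$. It remains to show that
$$\|G_{\cdot,h}^\top\widetilde w\|\le Cv^{1-\beta_h}. \tag{12}$$

The transpose of (10a) gives $\eta^{-\alpha}|w_{i'}|\le1+v/\eta$. If $v\le\eta$, then $\|\widetilde w\|\le3$, and (12) follows from (2b) for $G$.

If $v>\eta$, consider $G^\top(\widetilde w-\bar w)=\eta^{-\alpha}w_{i'}x$. Off column $t$, its norm is at most $(2v/\eta)\,C\eta\le Cv$. In column $t$, its size is $\tau'|w_{i'}|\le4v^{1-\beta}$, by the transpose of (10b). Therefore $\|G_{\cdot,<h}^\top\bar w\|\le Cv$. Applying (2b) for $G$ to $\bar w$ gives
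$$\|G_{\cdot,h}^\top\widetilde w\|\le Cv^{1-\beta_h}+Cv+4v^{1-\beta}\,\mathbf 1\{h=\bar s\}\le Cv^{1-\beta_h}.$$
This proves (12), and with it the claim.

We call this operation a *row step*. Its transpose, available when $\bar g\ge1$, is a *column step*.

**Step 3: Following the path.** Let $(g_1,s_1)$ be the first block of $\pi$. Start from the $1\times2$ matrix
$$\big[\ \zeta\quad\zeta^{1-\beta_{s_1}}\ \big],$$
with row label $0$ and column labels $0$ and $s_1$. Its first entry is the seed $(i_0,t_0)$, and its second entry is a corner.

Make a row step with label $g_1$. Then make a row step or a column step for each step of $\pi$. By (5) and (11), the final corner has labels $(g,s)$ and value $\zeta^\kappa$.

There are at most $2K$ steps, so the constants stay bounded. Each step has $\eta\ge\zeta$, so it adds $O(\log(2/\zeta))$ rows and columns. Main rows have labels at least $g_1$, and main columns have labels at least $s_1$. They therefore meet only in hidden blocks.

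**Step 4: Normalization.** For a small constant $\lambda\in(0,1]$, multiply every row and every column with label $h$ by $\lambda^h$. After rescaling $z$, the constant in (2a) for label $h$ becomes at most
$$C\lambda^{h-(h-1)(1-\alpha_h)}\le C\lambda.$$
The same holds for (2b). Choose $\lambda$ so that $C\lambda\le L$.

Then multiply the whole matrix by a constant at most $1/6$ that makes its norm at most $1/2$. This preserves (2). The result $G^+$ has seed $\zeta'\le\zeta/6$ and corner $\Delta\ge c\zeta^\kappa$.

**Step 5: The sign change.** Let $\mathcal S$ consist of the main rows, the column $t_0$, and all rows and columns of row ladders. Induction over the steps shows the following.

- Each main row is supported on main columns and on columns in $\mathcal S$.
- Each main column is supported on main rows and on rows outside $\mathcal S$.
- The only other nonzero entries are the seed and the diagonal ladder entries. For each diagonal ladder entry, its row and column are both in $\mathcal S$ or both outside it.

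Negate every row and column in $\mathcal S$, and call the result $G^-$. This preserves the norm and conditions (2). It negates the seed and the entries where main rows meet main columns, and it changes nothing else. Thus $G^\pm$ have all four properties. ∎

## Appendix C. Proof of Proposition 1

Rescale so that $I=[-1,1]$. Constants here depend only on $R$, $R_0$, $\nu$ and $\alpha_g$. For a unit vector $z$, define
$$F(x)=T^{-1/2}\sum_tz_tf(x,y_t).$$
Then $|F|\le1$ inside $\mathcal E_R$, and $(Az)_i=F(x_i)/\sqrt N$.

Put $u=\|A_{<g,\cdot}z\|+n^{-1/2}\le2$, and let $k$ be the least positive integer with $R^{-k}\le u$. Then $R^k\le2R/u$ and $k\le C\log(4/u)\le C\log n$.

The $j$-th Chebyshev coefficient of $F$ is at most $2R^{-j}$ in modulus [Tre13, Theorem 8.1]. Its degree-$k$ truncation $P$ therefore satisfies
$$\sup_I|F-P|\le Cu,\qquad\sup_{\mathcal E_{R_0}}|F-P|\le CuR_0^k.$$

Let $H=\sup_I|P|$. We use two classical inequalities for polynomials of degree $k$ [DL93, Chapter 4]. Markov's inequality gives $\sup_I|P'|\le k^2H$, and Bernstein's inequality gives $\sup_{\mathcal E_{R_0}}|P|\le R_0^kH$.

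By the first, $|P|\ge H/2$ on a subinterval of relative length $1/(4k^2)$. For large $n$, this subinterval contains at least $\nu N/(4k^2)$ donor traits. Hence
$$\frac{\sqrt\nu\,H}{4k}\le\|A_{<g,\cdot}z\|+Cu,$$
so $H\le Cku$. By the second,
$$\|A_{g,\cdot}z\|\le\sup_{\mathcal E_{R_0}}|F|\le CkuR_0^k\le C\log(4/u)\,u^{1-\log R_0/\log R}\le Lu^{1-\alpha_g}.$$
This is (2a) with $\delta=n^{-1/2}$. ∎
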